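# Exact Storage and Error of the Condensed Nearest Neighbor Rule in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart's condensed nearest neighbor rule (1968) cycles through a training set and stores each example that the examples stored so far misclassify. Hart left open how much of the sample the rule keeps and how much accuracy it loses. We answer both questions in closed form in the limit of high dimension, for any fixed number of classes and uniformly over all distributions with a density. At a small noise level $\eta$, the rule keeps a fraction $\sim\sqrt{2\eta}$ of the sample and has error $\sim\sqrt{\eta/2}$, whereas the nearest neighbor rule has error $\sim2\eta$. The proof treats all passes through the data as one causal parking process and analyzes them in order. The parking viewpoint follows the work of Karagodin, Polyanskiy and Rigollet on causal attention.

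## 1 Introduction

The nearest neighbor rule is a basic method of nonparametric classification, and its large-sample behavior is known exactly. If $p(x)$ is the vector of class probabilities at $x$, its expected error converges to $\mathbb E[1-\sum_y p_y(X)^2]$. This is at most twice the Bayes risk $L^*$, in every dimension (Cover and Hart, 1967; Devroye et al., 1996). Its drawback is that it stores the whole sample.

Hart (1968) proposed a simple remedy. Start with an empty store and scan the sample repeatedly. Add an example whenever its nearest stored neighbor has a different label, and stop when a full pass adds nothing. The resulting classifier fits the entire sample. Hart left the theory of his rule open: what fraction of a random sample does it store, and what is its error?

Each decision of the rule depends on the earlier ones, there is no fixed range of interaction, and the number of passes is not bounded independently of the sample size. We show that in high dimension both questions nevertheless have algebraic answers.

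**Our contributions.** For a probability vector $p$ on $M$ classes, let $\alpha=\alpha(p)$ be the largest solution of

$$\sum_{y=1}^M\sqrt{\alpha^2+p_y^2}=1+(M-1)\alpha ,\tag{1}$$

and put

$$\alpha_y=\alpha+p_y-\sqrt{\alpha^2+p_y^2},\qquad \ell(p)=\alpha-\frac1{2\alpha}\sum_y\alpha_y^2,\tag{2}$$

with $\ell=0$ when $\alpha=0$. As the sample size and then the dimension tend to infinity, the stored fraction approaches $\mathbb E\,\alpha(p(X))$ and the error approaches $\mathbb E\,\ell(p(X))$ (Theorem 4.1). The only assumption is that $X$ has a density. For uniform data on the sphere with independent labels, the same limits hold with no relation between sample size and dimension (Theorem 4.2).

Consequently, the Cover–Hart bound $2L^*$ is replaced in high dimension by $L^*+\sqrt{L^*/2}$, and the square-root term is sharp, including its constant (Corollary 4.3). For two classes with $p=(1-\eta,\eta)$, equation (1) reduces to $3\alpha^3+4\alpha^2=4\eta(1-\eta)(\alpha+2)$. Table 1 lists some values.

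*Table 1: Limits for two classes, computed from the formulas.*

| Noise $\eta$ | Stored in first pass | Stored in total | Error | Error without condensing |
|---|---|---|---|---|
| 0.001 | 0.032 | 0.044 | 0.023 | 0.002 |
| 0.01 | 0.099 | 0.138 | 0.078 | 0.020 |
| 0.1 | 0.300 | 0.407 | 0.273 | 0.180 |
| 1/2 | 1/2 | 2/3 | 1/2 | 1/2 |

**Related work.** The closest result on Hart's rule is due to Christiansen (2013), who bounds the size of the store by a perceptron mistake bound that depends on a kernel margin of the sample. The first pass alone is the online algorithm IB2, whose sensitivity to noise was observed by Aha et al. (1991). Size guarantees for other condensing algorithms appear in Gottlieb et al. (2014) and Flores-Velazco and Mount (2019). Wilson (1972), Kontorovich et al. (2017) and Gottlieb et al. (2023) study the asymptotic risk of other rules that discard data. None of these works determines the limiting size or error of Hart's rule.

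The parking viewpoint comes from Karagodin et al. (2024). They study particles that interact only with their predecessors. Although their system is not a gradient flow, it can be solved in order, with an energy argument at each stage once the earlier stages have converged. They also relate its clusters to the parking process of Rényi (1958), in which a point is accepted if it is far from all accepted predecessors. We view stored examples as the parked points, and our induction on passes resembles their stage-by-stage argument.

Limit theorems for parking in fixed dimension (Penrose and Yukich, 2002) rest on spatial localization of the dependence. We use a reflection symmetry instead. The order of limits in Theorem 4.1 is the one used by Newman et al. (1983) for nearest neighbor graphs.

## 2 Causal condensing

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. with law $P$ on $\mathbb R^d\times[M]$, where $M\ge2$ is fixed, and let $\mu$ be the law of $X$. Distances are Euclidean, and ties have probability zero in all our settings. Write $\eta(p)=1-\max_yp_y$, so that $L^*=\mathbb E\,\eta(p(X))$. We call $p$ *noisy* if $\eta(p)>0$.

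Give each example an independent uniform ticket $T_i\in[0,1)$, and examine it at times $T_i,T_i+1,T_i+2,\dots$. Scanning in the order of the tickets does not change the law of the output. Let $S_s$ be the set of examples stored strictly before time $s$. Let $g_s$ be the nearest neighbor classifier on $S_s$, with $g_s\equiv0\notin[M]$ if $S_s$ is empty. Hart's rule stores example $i$ at time $\tau(X_i,Y_i,T_i)$, where

$$\tau(x,y,t)=\inf\{s\in\{t,t+1,\dots\}:g_s(x)\ne y\}.\tag{CNN}$$

The store is constant after time $n$. We study

$$N_n^{(1)}=|S_1|,\qquad N_n=|S_\infty|,\qquad L_n=P\{(x,y):g_\infty(x)\neq y\}.$$

An example has no influence until it is stored. This makes the process causal even though the data are reused. Let $\mathcal F_s$ be generated by the examples stored up to time $s$, with their indices and storage times. Define

$$\lambda_y(s,x)=\mathbf 1\{g_s(x)\neq y,\ g_{s-l}(x)=y\text{ for }1\le l\le\lfloor s\rfloor\},\qquad \Lambda_y(s,x)=\int_0^s\lambda_y(v,x)\,dv.$$

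Then $\Lambda_y(s,x)$ is the length of $\{t:\tau(x,y,t)<s\}$, so it is at most $1$. Put

$$\theta_s=\int\Lambda_y(s,x)\,dP(x,y),\qquad \kappa_s=\frac{n-|S_s|}{1-\theta_s},$$

with $\kappa_s=0$ once all examples are stored.

**Lemma 1.** *The point process of storage times, locations and labels has $(\mathcal F_s)$-intensity $\kappa_s\lambda_y(s,x)\,dP(x,y)\,ds$. Moreover, $\mathbb E\int_0^\infty|\kappa_s-n|\,d\theta_s\le2\sqrt n$.*

The proof is in Section A.1. It uses the spatial Markov property familiar from stopping sets (Zuyev, 1999).

## 3 Pass dynamics

We now introduce the limiting equations. The motivation given here is informal, and the proofs use only the definitions.

Suppose that $p$ is constant and noisy, and that the nearest stored neighbor of a test point behaves like a uniform draw from the store. If label $y$ makes up a fraction $q_y$ of the store, then the first pass stores that label at rate $p_y(1-q_y)$. These proportions are stationary when

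$$p_y(1-q_y)=\rho q_y,\qquad\text{that is,}\qquad q_y=\frac{p_y}{p_y+\rho},\qquad\sum_yq_y=1.\tag{3}$$

This determines a unique $\rho=\rho(p)>0$. For two classes, $\rho=\sqrt{p_1p_2}$. We set $\rho(p)=0$ if $p$ is not noisy.

For later passes, let $a_y(s)$ stand for the stored mass of label $y$, and write $a=\sum_ya_y$ and $a_{-y}=a-a_y$. Let $u_y(s)$ stand for the probability that an example with label $y$ is classified correctly at time $s$ and at all its earlier examinations. An example classified correctly at time $s-1$ is stored at time $s$ exactly when its nearest stored neighbor is new and has another label. This leads to

$$u_y(s)=u_y(s-1)\Big(1-\frac{a_{-y}(s)-a_{-y}(s-1)}{a(s)}\Big),\qquad a_y'(s)=p_y\big(u_y(s-1)-u_y(s)\big).\tag{4}$$

Set $a_y=0$ and $u_y=1$ for $s\le0$. On $(0,1]$ set $a_y(s)=\rho q_ys$ and $u_y(s)=q_y$, which solves (4) there.

**Lemma 2.** *For noisy $p$, these functions extend to a solution of (4) on $(0,\infty)$, with each $a_y$ continuous, nondecreasing, differentiable off the integers, and at most $p_y$. As $s\to\infty$, $a_y(s)\to\alpha_y$ and $a(s)\to\alpha$, with $\alpha_y$ and $\alpha$ as in (1) and (2). Moreover,*

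$$\tfrac12\alpha_y^2=(p_y-\alpha_y)(\alpha-\alpha_y),\qquad \ell(p)=\sum_yp_y\Big(1-\frac{\alpha_y}\alpha\Big).\tag{5}$$

The proof, in Section A.2, integrates (4) over all passes at once.

## 4 Final configuration

**Theorem 4.1.** *There are numbers $\varepsilon_d\to0$, depending only on $d$ and $M$, with the following property. For every distribution on $\mathbb R^d\times[M]$ under which $X$ has a density,*

$$\limsup_{n\to\infty}\ \mathbb E\left[\Big|\frac{N_n^{(1)}}n-\mathbb E\rho(p(X))\Big|+\Big|\frac{N_n}n-\mathbb E\alpha(p(X))\Big|+\big|L_n-\mathbb E\ell(p(X))\big|\right]\le\varepsilon_d .$$

Here the sample must be large enough to resolve the distribution. When there is no spatial structure to resolve, any growing sample size will do.

**Theorem 4.2.** *Let $X$ be uniform on $\mathbb S^{d-1}$, and let $Y$ be independent of $X$ with a fixed law $p$. If $n,d\to\infty$ at arbitrary relative rates, then $N_n^{(1)}/n\to\rho(p)$, $N_n/n\to\alpha(p)$ and $L_n\to\ell(p)$ in $L^1$.*

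The formulas quantify the cost of condensing.

**Corollary 4.3.** *Write $\eta=\eta(p)$.*

1. *We have $\ell(p)\ge1-\sum_yp_y^2$, with equality only if $p$ is uniform on its support.*
2. *We have $\sqrt{\eta/2}\le\rho\le\alpha\le\sqrt{2\eta}$ and $\alpha/2\le\ell\le\eta+\sqrt{\eta/2}$. As $\eta\to0$, $\alpha\sim\sqrt{2\eta}$ and $\ell\sim\sqrt{\eta/2}$.*
3. *In the setting of Theorem 4.1,*
$$\limsup_n\mathbb E N_n/n\le\sqrt{2L^*}+\varepsilon_d,\qquad \limsup_n\mathbb EL_n\le L^*+\sqrt{L^*/2}+\varepsilon_d.$$
*Neither coefficient of $\sqrt{L^*}$ can be decreased.*

Section B derives these results from the local statement that follows.

## 5 Local dynamics

### 5.1 Windows

Fix $p$. Consider a sequence of distributions $P$, windows $D$ and sample sizes $n$, along which $d,n\to\infty$. Let $\nu$ be volume, normalized so that $\nu(D)=1$. We allow two kinds of sequence.

- **(E)** $X$ has a density in $\mathbb R^d$, and $D$ is a cube with $n\mu(D)^2\ge d^{2d}$. The law of $(X,Y)$ given $X\in D$ is within $o(1)$ of $\nu|_D\otimes p$ in total variation.
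- **(S)** $D=\mathbb S^{d-1}$, volume means surface measure, and $P=\nu\otimes p$.

The rule is run on the entire sample, and no regularity is required outside $D$. Let $m=n\mu(D)$.

**Proposition 5.1.** *Along such a sequence, the following limits hold in $L^1$:*

$$\frac{|S_1\cap D|}m\to\rho(p),\qquad\frac{|S_\infty\cap D|}m\to\alpha(p),\qquad P\{g_\infty(x)\ne y\mid x\in D\}\to\ell(p).$$

### 5.2 The view from a test point

Fix an integer $K$. Let $B(z)$ be the ball centered at $z$, in $\mathbb R^d$ or in the sphere, whose Euclidean radius $r$ is chosen so that $\nu(B(z))=K/m$. Let $Z$ be uniform on $D$ and independent of the sample. Define

$$A_y(s)=\frac1K\#\{i\in S_s:Y_i=y,\ X_i\in B(Z)\cap D\},\qquad G\varphi(z)=\frac mK\int_{B(z)\cap D}\varphi\,d\nu ,$$

and put $A=\sum_yA_y$ and $A_{-y}=A-A_y$. The symbol $o(1)$ refers to the sequence, with $K$ fixed.

The first lemma compares these counts with their intensities.

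**Lemma 3.** $\mathbb E\sup_s|A_y(s)-p_yG\Lambda_y(s,Z)|\le2/\sqrt K+o(1)$.

The second allows $\langle\varphi,G\varphi\rangle$ to serve as an energy.

**Lemma 4.** *If $K\le m/2$, then $G$ is self-adjoint on $L^2(D,\nu)$, and $\|G\varphi\|^2\le\langle\varphi,G\varphi\rangle+2/(d-1)$ whenever $|\varphi|\le1$.*

For the third, give each example a mark from a fixed finite set. The marks may depend arbitrarily on the sample and on further randomness, but not on $Z$. Let $W(z)$ be the word formed by the marks of the examples in $B(z)\cap D$, in order of distance from $z$.

**Lemma 5.** *Conditionally on the sample and the marks, consider the law of $W(Z)$ and the law of a uniformly shuffled copy of $W(Z)$. The expected total variation distance between these laws is $o(1)$.*

The key observation is that reflecting $Z$ across the bisector of two neighbors exchanges their distances to $Z$. In high dimension, it typically leaves the rest of the list unchanged. Since the marks are arbitrary, we never have to track dependence between the decisions of the rule.

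The proof of Proposition 5.1 then proceeds in causal order. In the limit, the energy cannot increase during the first pass. Once the first $j$ passes have converged, Grönwall's inequality controls pass $j+1$. A contraction shows that late passes contribute little. If $p$ is not noisy, almost all stored examples are Rényi centers, and we bound their number directly. Complete proofs are in Section C.

## 6 Limitations

The formulas are limits as $d\to\infty$. We give no rate for $\varepsilon_d$, and we do not prove that $N_n/n$ or $L_n$ converges in a fixed dimension. Theorem 4.1 gives no bound on the sample size needed, while Theorem 4.2 covers all growing sample sizes only for homogeneous data. Where labels are noiseless, we obtain the limit zero but no finer rate. Finally, Lemma 5 uses Euclidean reflections, and the equations (4) assume that every pass scans the data in the same random order.

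## A Supplementary material

### A.1 Proof of Lemma 1

For a set $J$ of indices, let $\tau^J$ be the function (CNN) obtained by running the rule on the examples in $J$ alone. Unstored examples have no influence. Hence $J$ is the set stored up to time $s$ if and only if both of the following hold:

- the run on $J$ stores all of $J$ by time $s$;
- $\tau^J(X_i,Y_i,T_i)>s$ for every $i\notin J$.

By Fubini's theorem, the unstored examples are independent given $\mathcal F_s$, each with law $P\otimes\mathrm{Leb}$ conditioned on $\{\tau>s\}$. The same argument applies at the time of the $k$-th storage. The classifier does not change until the next storage, so each remaining example has hazard $\lambda_y(s,x)\,dP(x,y)\,ds/(1-\theta_s)$. Summing over these examples gives the intensity.

For the second claim, take right-continuous versions and let $Q_s=|S_s|-\int_0^s\kappa\,d\theta$. This is a martingale, and

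$$d\kappa_s=-\frac{dQ_s}{1-\theta_s}.$$

For $v<1$, let $\zeta_v=\inf\{s:\theta_s\ge v\}$, which may be infinite. Stopped at $\zeta_v$, the process $\kappa$ is a bounded martingale with mean $n$. Therefore

$$\mathbb E(\kappa_{\zeta_v}-n)^2=\mathbb E\int_0^{\zeta_v}\frac{\kappa\,d\theta}{(1-\theta)^2}\le\int_0^v\frac{\mathbb E\kappa_{\zeta_w}}{(1-w)^2}\,dw\le\frac n{1-v}.$$

It follows that $\mathbb E\int|\kappa-n|\,d\theta\le\int_0^1\sqrt{n/(1-v)}\,dv=2\sqrt n$. ∎

### A.2 Proof of Lemma 2

Given the solution up to an integer time $j\ge1$, system (4) on $(j,j+1]$ is the ordinary differential equation

$$a(s)\,a_y'(s)=p_yu_y(s-1)\big(a_{-y}(s)-a_{-y}(s-1)\big).\tag{6}$$

First solve it with the last factor replaced by its positive part. The vector field is locally Lipschitz and bounded on $\{a_y\ge0,\ a\ge\rho\}$, so a solution exists on the whole interval. Each $a_y$ is nondecreasing, so the positive part can be dropped, and $0\le u_y\le1$. Integrating the second equation in (4) gives

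$$p_y-a_y(s)=p_y\int_{s-1}^su_y(v)\,dv\ge0 .\tag{7}$$

Thus the limits $\bar a_y=a_y(\infty)$ and $\bar a=a(\infty)\ge\rho$ exist.

Write the last factor of (6) as $\int_{s-1}^sa_{-y}'(v)\,dv$ and integrate over $s>0$. By Tonelli's theorem and (7),

$$\int_0^\infty(a_y+a_{-y})\,a_y'\,ds=\int_0^\infty a_{-y}'(v)\,p_y\int_{v-1}^{v}u_y(w)\,dw\,dv=\int_0^\infty(p_y-a_y)\,a_{-y}'\,dv.$$

The terms $a_{-y}a_y'$ and $a_ya_{-y}'$ combine to an exact derivative, which leaves

$$\tfrac12\bar a_y^2=(p_y-\bar a_y)(\bar a-\bar a_y).$$

This is a quadratic equation in $\bar a_y$. Its only root not exceeding $p_y$ is $\bar a+p_y-\sqrt{\bar a^2+p_y^2}$. Summing over $y$ shows that $\bar a$ solves (1).

The left side of (1) minus its right side is strictly convex on $[0,\infty)$, vanishes at $0$, and tends to infinity. Its right derivative at $0$ is $1-|\operatorname{supp}p|$. So it has exactly one positive root if $p$ is noisy, and none otherwise. Hence $\bar a=\alpha$ and $\bar a_y=\alpha_y$.

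Finally, the first identity in (5) reads $p_y(\alpha-\alpha_y)=\alpha\alpha_y-\alpha_y^2/2$. Summing over $y$ and dividing by $\alpha$ gives the second. ∎

## B Final configuration

### B.1 Proof of Corollary 4.3, parts 1 and 2

Both parts are trivial if $\eta=0$, so assume that $p$ is noisy.

The ratio $\alpha_y/p_y=2\alpha/\big(\alpha+p_y+\sqrt{\alpha^2+p_y^2}\big)$ is strictly decreasing in $p_y$. When $y$ is drawn from $p$, it therefore has nonpositive covariance with $p_y$. This says that $\sum_yp_y\alpha_y\le\alpha\sum_yp_y^2$, with equality only if $p$ is constant on its support. Part 1 now follows from (5).

For part 2, say $p_1=1-\eta$. By (3),

$$\frac\rho{p_1+\rho}=\sum_{y\neq1}\frac{p_y}{p_y+\rho}\ge\frac{\eta}{\min(\eta,p_1)+\rho}.$$

This gives both $\rho^2\ge\eta(1-\eta)$ and $\rho\ge\eta$, so $\rho^2\ge\eta/2$. Lemma 2 gives $\rho\le\alpha$.

Let $b=\alpha-\alpha_1\le\eta$. By (5),

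$$\alpha^2=2p_1b+b^2\le2\eta .$$

By (2),

$$\frac\alpha2\le\ell\le\alpha-\frac{(\alpha-b)^2}{2\alpha}\le\frac\alpha2+b\le\sqrt{\eta/2}+\eta.$$

For small $\eta$ and $y\ne1$, identity (5) gives $p_y-\alpha_y\le p_y^2/(2(\alpha-\eta))$. Hence $b=\eta-O(\eta^{3/2})$, and the last two displays give the asymptotics. ∎

The functions $\rho$, $\alpha$ and $\ell$ are continuous on the simplex. At noisy $p$, this holds because $\rho$ and $\alpha$ are the unique positive zeros, with a change of sign, of functions continuous in $p$. At the vertices it follows from part 2.

### B.2 Proofs of Theorems 4.1 and 4.2

Theorem 4.2 is case (S) of Proposition 5.1.

For Theorem 4.1, let $D$ be a cube with $\mu(D)>0$, and let $p^D$ be the law of $Y$ given $X\in D$. Let $\gamma(D)$ be the total variation distance between $P(\cdot\mid X\in D)$ and $\nu|_D\otimes p^D$. Call $D$ *regular* if $\gamma(D)\le1/d$.

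Consider the sum of the three $L^1$ errors in Proposition 5.1, with $p^D$ in place of $p$. Let $\varepsilon_d$ be its supremum over all distributions on $\mathbb R^d\times[M]$ with a density, all regular cubes, and all $n$ with $n\mu(D)^2\ge d^{2d}$. Then $\varepsilon_d\to0$. Otherwise there would be a sequence with errors bounded away from zero along which $p^D$ converges, contradicting Proposition 5.1 and the continuity just shown.

Now fix $d$ and $P$, and partition $\mathbb R^d$ into dyadic cubes. As the mesh tends to zero, the cube averages of the $M$ class densities converge in $L^1$. Hence

$$\sum_D\mu(D)\gamma(D)\to0\qquad\text{and}\qquad\mathbb E|p(X)-p^{D(X)}|\to0,$$

where $D(X)$ is the cube containing $X$.

Given $\delta>0$, we can therefore find finitely many disjoint regular cubes of total mass at least $1-\delta$, such that $\sum_D\mu(D)F(p^D)$ is within $2\delta$ of $\mathbb EF(p(X))$ for $F=\rho,\alpha,\ell$. The complement of these cubes contributes at most $\delta$ in expectation to each of $N_n^{(1)}/n$, $N_n/n$ and $L_n$. For large $n$, sum the local errors with weights $\mu(D)$. The expectation in the theorem is then at most $\varepsilon_d+9\delta$. Let $\delta\to0$. ∎

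Part 3 of Corollary 4.3 follows from Theorem 4.1, part 2 and Jensen's inequality. For sharpness, take $p(x)\equiv(1-\eta,\eta,0,\dots,0)$, let $d\to\infty$, and then let $\eta\to0$.

## C Local dynamics

We first dispose of the boundary in case (E). Let $h$ be the side of $D$. The unit ball has volume at least $(2/\sqrt d)^d$ and $m\ge d^{2d}$, so $r/h\le K^{1/d}d^{-3/2}$. The points of $D$ within distance $3r$ of its boundary therefore have $\nu$-measure at most $6dr/h=o(1)$. We call the remaining points *interior*. In case (S), every point is interior.

At interior points $G1=1$. Everywhere $G1\le1$, so by symmetry of the kernel, $\int G\varphi\,d\nu\le\int\varphi\,d\nu$ for $\varphi\ge0$.

### C.1 Proof of Lemma 3

Let $f_y(x)$ be the $\nu$-density of $P(\cdot\mid X\in D)$. Condition on $Z$. By Lemma 1, the compensator of $A_y$ is

$$\int_0^s\frac{\kappa_v}n\,G\big(f_y\lambda_y(v,\cdot)\big)(Z)\,dv .$$

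The jumps of $A_y$ have size $1/K$. Their expected number, averaged over $Z$, is at most $K$. By Doob's inequality, the expected supremum of the absolute difference between $A_y$ and its compensator is at most $2/\sqrt K$.

Since $\int f_y\lambda_y(v,\cdot)\,d\nu\le\theta_v'/\mu(D)$, Lemma 1 shows that replacing $\kappa_v/n$ by $1$ costs at most $2/(\sqrt n\,\mu(D))=o(1)$. Since $\Lambda_y\le1$, replacing $f_y$ by $p_y$ then costs at most $\int|f_y-p_y|\,d\nu=o(1)$. Both bounds hold with the supremum over $s$ inside the expectation. ∎

### C.2 Proof of Lemma 4

We average over a regular simplex, as in Larman and Rogers (1972). Extend $\varphi$ by zero outside $D$, and let $G_t$ denote averaging over the points at distance exactly $t\le r$.

There are $d$ points $z_1,\dots,z_d$ at mutual distance $t$. On the sphere, this holds because $r\le\sqrt2$, so the required Gram matrix is positive semidefinite. Integrate $(\sum_i\varphi(Oz_i))^2$ over the isometries $O$ of the space, with Haar measure. This gives

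$$0\le d\|\varphi\|^2+d(d-1)\langle\varphi,G_t\varphi\rangle .$$

The operator $G$ is a mixture of the self-adjoint contractions $G_t$, compressed to $D$. Its spectrum therefore lies in $[-1/(d-1),1]$. On this interval, $x^2\le x+2/(d-1)$. ∎

### C.3 Proof of Lemma 5

We may assume that the examples in $D$ are uniformly distributed there. Indeed, a coupling achieves this by moving an expected number $o(m)$ of examples, which keep their marks. This changes $W(z)$ only on a set of expected measure $o(m)\cdot2K/m=o(1)$.

*A measure-preserving involution.* Fix $i<j$. Suppose that $B(z)\cap D$ contains at least $j$ examples, and let $x$ and $x'$ be the $i$-th and $j$-th closest to $z$. Let $Rz$ be the reflection of $z$ across their bisecting hyperplane. In case (S), this hyperplane contains the origin, so the reflection preserves the sphere.

Call such a $z$ *good* if $Rz\in D$ and the ordered list of examples in $B(Rz)\cap D$ is the list at $z$ with $x$ and $x'$ exchanged. Otherwise call it *bad*. We ignore the null set where distances tie.

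The map $R$ is an involution of the good set and is an isometry on each of finitely many pieces. It therefore preserves $\nu$ on that set. So transposing the letters in positions $i$ and $j$ changes the conditional law of $W(Z)$ by at most $\nu(\text{bad})$ in total variation.

The length of $W(Z)$ has mean at most $K$, and transpositions generate all permutations. It thus suffices to prove $\mathbb P(Z\text{ is bad})=o(1)$. This statement does not involve the marks.

*Most points are good.* Condition on an interior $Z$ and on the number $k$ of examples in $B(Z)$, which we may take to be bounded. In their original indexing, these examples are independent and uniform in $B(Z)$. By a union bound, it is enough to treat the reflection $R$ defined by two of them, $x$ and $x'$, with fixed indices.

Write $\xi_w=|w-Z|^2$. For any point $w$, the difference $|w-RZ|^2-\xi_w$ is four times the product of the signed distances of $w$ and $Z$ to the bisector. That is,

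$$|w-RZ|^2-\xi_w=\epsilon_w(\xi_{x'}-\xi_x),\qquad\epsilon_w=\frac{|w-x'|^2-|w-x|^2}{|x-x'|^2}.\tag{8}$$

For $w$ uniform in $B(Z)$, the density of $\xi_w$ on $[0,r^2]$ is proportional to $\xi^{d/2-1}$ in case (E). In case (S) it is proportional to $(\xi(4-\xi))^{(d-3)/2}$, with $r^2\le2$. In both cases $\xi_w/r^2\to1$ in probability, uniformly in $r$.

The directions from $Z$ to independent uniform points are independent uniform unit vectors, tangent to the sphere in case (S). They are asymptotically orthogonal. So the squared distance between two such points is $(2+o_{\mathbb P}(1))r^2$ in case (E), and $(2+o_{\mathbb P}(1))r^2(1-r^2/4)$ in case (S). It follows that $\epsilon_w\to0$ in probability for every other example $w$ in $B(Z)$.

Fix $\delta>0$ and suppose that all these $|\epsilon_w|$ are at most $\delta$. The reflection exchanges the distances to $x$ and $x'$. By (8), the $k$ examples stay in the ball and undergo no other change of order, unless some $\xi_w$ with $w\ne x,x'$ lies within $2\delta|\xi_x-\xi_{x'}|$ of $r^2$ or of one of the other $k-1$ squared distances.

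The densities above are log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Since $\xi_w$ is independent of the other squared distances, the exceptional event has probability at most $4\sqrt2\,k\delta$ for each $w$. As $\delta$ is arbitrary, with probability $1-o(1)$ no example leaves the ball and the order changes only by the required exchange.

It remains to show that no example enters. Applying the same estimate to an auxiliary uniform point $w\in B(Z)$ gives $\mathbb E\,\nu(B(Z)\setminus B(RZ))=o(1/m)$. The two balls have equal measure, so the same bound holds for $B(RZ)\setminus B(Z)$. Given the examples in $B(Z)$, the other examples in $D$ are uniform on $D\setminus B(Z)$, and their expected number is at most $m$. The expected number that enter is therefore $o(1)$. ∎

### C.4 Proof of Proposition 5.1

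Let $\overline{\lim}$ denote the upper limit along the sequence, followed by the upper limit as $K\to\infty$. Call a random variable $V$ *negligible* if $\overline{\lim}\,\mathbb E|V|=0$. Write $V\approx V'$ if $V-V'$ is negligible.

In Steps 1–4 we assume that $p$ is noisy, and we let $I=\operatorname{supp}p$. Lemma 3 has three immediate consequences.

- For $y\notin I$, $A_y(\infty)\approx0$.
- Up to a negligible term, $A(\infty)\le1$. So the counts may be truncated at $2$ inside expectations.
- For $0<t\le1$, $A(t)\ge\eta(p)\,t$ up to a negligible term, because $\sum_yp_y\lambda_y\ge\eta(p)$ during the first pass.

Fix finitely many positive times. Mark each example by its label and by which of the corresponding stores contain it. By the third point, outside an event of negligible probability, the word $W(Z)$ determines the predictions at $Z$ at all these times. By Lemma 5, we may therefore compute the joint law of these predictions and the counts *as if the examples in $B(Z)$ were in uniformly random order*.

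We use the following standard property of records. If $V\subset V'$ are subsets of a uniformly ordered finite set, then the event that the first element of $V'$ lies in a given subset of $V'\setminus V$ is independent of the order on $V$.

Define the discrepancy and its energy by

$$\sigma_y(s,x)=p_y\Lambda_y(s,x)-a_y(s),\qquad \mathcal E(s)=\sum_{y\in I}\frac{\mathbb E\langle\sigma_y(s),G\sigma_y(s)\rangle}{p_yq_y},\qquad e(s)=\overline{\lim}\,\mathcal E(s).$$

We have $|\sigma_y|\le1$. Lemmas 3 and 4 give

$$G\sigma_y(s,Z)\approx A_y(s)-a_y(s),\qquad\overline{\lim}\sum_{y\in I}\mathbb E\big[G\sigma_y(s,Z)^2\big]\le e(s).\tag{9}$$

In particular, $e(s)=0$ implies $A_y(s)\approx a_y(s)$ for all $y$. Since $G$ is self-adjoint,

$$\mathcal E(s)=2\int_0^sF(t)\,dt,\qquad F(t)=\sum_{y\in I}\frac{\mathbb E\big[(p_y\lambda_y(t,Z)-a_y'(t))\,G\sigma_y(t,Z)\big]}{p_yq_y}.\tag{10}$$

The function $F$ is bounded by a constant depending only on $p$. By Fatou's lemma, we may therefore move $\overline{\lim}$ inside this integral to obtain upper bounds.

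*Step 1: the first pass.* Let $0<t<1$. By (3),

$$p_y\lambda_y(t,Z)-a_y'(t)=p_y\big(q_y-\mathbf 1\{g_t(Z)=y\}\big).$$

In random order, $g_t(Z)=y$ has conditional probability $\pi_y=A_y(t)/A(t)$ given the counts. Using (9), and then $\sum_{y\in I}(q_y-\pi_y)\approx0$, we find

$$F(t)\approx\mathbb E\sum_{y\in I}\frac{(q_y-\pi_y)\big(A(t)\pi_y-\rho q_yt\big)}{q_y}\approx-\mathbb E\Big[A(t)\sum_{y\in I}\frac{(\pi_y-q_y)^2}{q_y}\Big]\le0.$$

Hence $e=0$ on $[0,1]$.

*Step 2: induction on passes.* Suppose that $e=0$ on $[0,j]$ for an integer $j\ge1$, and let $j<t<j+1$. In random order, the record property shows that $\lambda_y(t,Z)=1$ has conditional probability

$$\Phi_y=\frac{A_{-y}(t)-A_{-y}(t-1)}{A(t)}\prod_{l=1}^j\Big(1-\frac{A_{-y}(t-l)-A_{-y}(t-l-1)}{A(t-l)}\Big)$$

given the counts, where counts at negative times are zero.

By the induction hypothesis and (4), the product is $\approx u_y(t-1)$. Also $A_{-y}(t-1)\approx a_{-y}(t-1)$ and $A(t)\ge A(1)\approx\rho$. Comparing with (6), we get, up to a negligible term,

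$$|p_y\Phi_y-a_y'(t)|\le\frac4\rho\sum_{y'\in I}|A_{y'}(t)-a_{y'}(t)|.$$

In (10), replace $G\sigma_y$ by $A_y-a_y$, and then $\lambda_y$ by $\Phi_y$. The last display, (9) and the Cauchy–Schwarz inequality give $\overline{\lim}\,F(t)\le Ce(t)$, where $C$ depends only on $p$. Thus $e(s)\le2C\int_j^se(t)\,dt$ on $[j,j+1]$, and Grönwall's inequality gives $e=0$ there.

We conclude that $A_y(s)\approx a_y(s)$ for every finite $s$.

*Step 3: late passes.* For integers $J\ge1$, let

$$\delta_y(J)=\overline{\lim}\,\mathbb E[A_y(\infty)-A_y(J)]\le1 .$$

By Lemma 3 and the definition of $\Lambda_y$,

$$\delta_y(J)\le p_y\,\overline{\lim}\int_0^1\mathbb P\big(J\le\tau(Z,y,t)<\infty\big)\,dt .$$

Let $J\ge2$ and $0<t<1$. On the event in the integral, $g_t(Z)=g_{J-1+t}(Z)=y$, and some later prediction at $Z$ differs from $y$. So some example in $S_\infty\setminus S_{J-1}$, with a label other than $y$, is closer to $Z$ than every example in $S_1$.

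Put $C_y=A_{-y}(\infty)-A_{-y}(J-1)$. In random order, the conditional probability that such an example exists and that $g_t(Z)=y$ is

$$\frac{A_y(t)}{A(t)}\cdot\frac{C_y}{C_y+A(1)} .$$

By Step 1, this is at most $q_yC_y/\rho$ up to a negligible term. Therefore

$$\delta_y(J)\le\frac{p_yq_y}\rho\sum_{y'\ne y}\delta_{y'}(J-1).$$

Multiply by $1-q_y$, use (3), and sum over $y$:

$$\sum_y(1-q_y)\delta_y(J)\le\sum_{y'}\delta_{y'}(J-1)\sum_{y\neq y'}q_y^2\le\big(\max_yq_y\big)\sum_{y'}(1-q_{y'})\delta_{y'}(J-1).$$

Since $\max_yq_y<1$, we get $\delta_y(J)\to0$ as $J\to\infty$. Together with Step 2 and Lemma 2, this gives $A_y(\infty)\approx\alpha_y$.

*Step 4: storage and error.* Given the sample, the average of $A(s)$ over $Z$ is $m^{-1}\sum G1(X_i)$, where the sum is over the examples of $S_s$ in $D$. This differs from $|S_s\cap D|/m$ by $o(1)$ in $L^1$, because only $o(m)$ examples in $D$ are non-interior on average. Hence

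$$|S_1\cap D|/m\approx\rho,\qquad|S_\infty\cap D|/m\approx\alpha.$$

Lemma 5 holds conditionally on the sample, so

$$\nu\{x\in D:g_\infty(x)=y\}\approx\mathbb E_Z\Big[\frac{A_y(\infty)}{A(\infty)}\Big]\approx\frac{\alpha_y}\alpha ,$$

with $0/0=0$. The error on $D$ equals $\sum_yp_y\,\nu\{x\in D:g_\infty(x)\ne y\}+o(1)$, which is $\approx\ell(p)$ by (5). The three quantities in the proposition do not depend on $K$, so they converge in $L^1$.

*Step 5: noiseless labels and Rényi centers.* Now suppose that $p_1=1$. Let $H(s,x)$ be the indicator that $B(x)$ contains no example of $S_s$. An example stored with $H=1$ is a Rényi center, since it lies at distance at least $r$ from all its stored predecessors. Put

$$\sigma(s,x)=\int_0^sH(v,x)\lambda_1(v,x)\,dv\le\Lambda_1(s,x)\le1 .$$

If $H(s,Z)=1$, then $A_1(s)=0$, and so $G\sigma(s,Z)\le|G\Lambda_1(s,Z)-A_1(s)|$. Consequently,

$$\mathbb E\langle\sigma(\infty),G\sigma(\infty)\rangle=2\,\mathbb E\int_0^\infty H(s,Z)\lambda_1(s,Z)\,G\sigma(s,Z)\,ds\le2\,\mathbb E\sup_s|G\Lambda_1(s,Z)-A_1(s)| .$$

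The right side is negligible by Lemma 3. Lemma 4 then gives $G\sigma(\infty,Z)\approx0$. Since $\sigma\ge0$ and $\int G\sigma\,d\nu=\int\sigma\,G1\,d\nu$, we also have $\sigma(\infty,Z)\approx0$.

With probability $1-o(1)$, the point $Z$ is interior and every example in $B(Z)$ has label $1$. On this event, $\lambda_1(s,Z)=1$ forces $H(s,Z)=1$. Hence $\Lambda_1(\infty,Z)\approx0$.

Lemma 3 now gives $A_y(\infty)\approx0$ for all $y$, so both stored fractions tend to zero as in Step 4. Finally, $g_\infty(x)\ne1$ implies $\Lambda_1(\infty,x)=1$, so the error tends to zero as well. These are the claimed limits, because $\rho(p)=\alpha(p)=\ell(p)=0$. ∎
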